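\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\hth}{\widehat{\theta}}

\title{Decentralized Learning with Ratcheted Edge Weights:\\ An Exponential Speedup from Data Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper proves that data-dependent edge weights can change the order of convergence of directed decentralized gradient descent (Di-DGD). We propose a local rule, the \emph{ratchet}: at regular intervals, an agent halves the weights of its in-neighbors for one round if averaging would pull it against its direction of travel. The gradient step is unchanged and no extra messages are sent. On any strongly connected digraph, the ratchet converges linearly to the exact solution of every smooth strongly convex problem whose local gradients at the optimum span the parameter space. For non-convex problems with a similar spanning property, it improves the stationarity rate from $\mathcal{O}(T^{-2/3})$ to $\mathcal{O}(1/T)$. We prove that data-independent weights, even time-varying ones, can give neither guarantee. We also determine the best rate available to any weight rule as a function of how well the local gradients span.
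\end{abstract}

\section{Introduction}
In decentralized learning, $n$ agents on a directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ cooperate to solve
\begin{equation}\label{P}
\textstyle \min_{\theta\in\R^d}\ F(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),
\end{equation}
where only agent $i$ knows $f_i$. In decentralized gradient descent (DGD) \cite{NO} and its directed version Di-DGD \cite{MA}, each agent averages the iterates of its in-neighbors and takes a local gradient step. Heterogeneous data make these methods slow. Large steps keep the agents apart, while small steps keep the network from moving.

Du and Wai \cite{DW} asked whether the averaging weights should depend on the data. Their D$^3$GD algorithm refines row-stochastic weights during the run and gains 30--40\% in experiments. They later proved that a modified version has rate $\mathcal{O}(\log T/T^{2/3})$ \cite{DW2}, which is the exponent of Di-DGD with fixed weights. This leaves open whether data dependence can improve the order of convergence.

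We show that it can. Heterogeneity spreads the local iterates around their mean. By giving more influence to the agents at the front of this cloud, the weights move the whole network at a speed proportional to the \emph{heterogeneity}, however small $\nabla F$ is. Small steps then no longer stall the method. Our contributions are:
\begin{itemize}
\item We give a fully decentralized rule that makes Di-DGD converge \emph{linearly}, at every agent, under the Polyak--{\L}ojasiewicz condition (Theorem~\ref{th:lin}). With data-independent weights and step sizes, the errors are not even summable on some scalar quadratic problem (Theorem~\ref{th:lbsc}).
\item For non-convex problems the same rule, with a constant step size, attains the $\mathcal{O}(1/T)$ rate of centralized gradient descent (Theorem~\ref{th:nc}). Data-independent weights do not (Theorems~\ref{th:lbnc} and~\ref{th:best}).
\item We prove a lower bound for \emph{all} weight rules, including those that know the problem in advance. A centralized rule matches it up to network and logarithmic factors.
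\end{itemize}
The speedups need exact gradients, and agents that disagree in every direction near stationary points (Assumption~\ref{as:span}). This is a condition for networks with more agents than parameters, such as sensor networks. Theorem~\ref{th:lbnc} shows that it cannot simply be dropped.

\medskip\noindent{\bf Related Works.}
Lower bounds for DGD with a fixed matrix appear in \cite{Kol}. The data-aware designs \cite{LB,Dan} and the state-dependent gossip of \cite{Ver} use doubly stochastic weights, which by our lower bounds cannot change the order of convergence. Gradient tracking \cite{Xi} converges linearly on digraphs without Assumption~\ref{as:span}, but it changes the descent direction and transmits a second vector. Our question is what the weights alone can do. PULM \cite{PULM} controls the limit of row-stochastic mixing in order to make it uniform, whereas we bias it on purpose.

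We borrow several ideas. Choosing which component gradient to follow is known to speed up centralized stochastic gradient descent \cite{Teach}. Differencing the DGD recursion is the starting point of EXTRA \cite{EXTRA}. The exact filter below is the finite-time consensus device of \cite{SH}, and geometrically decaying steps come from the subgradient method for sharp functions \cite{Gof}.

\section{Preliminaries}
Let $\mathcal{A}_{\mathcal G}$ be the set of row-stochastic matrices whose $(i,j)$ entry vanishes unless $(j,i)\in\mathcal{E}$. All methods in this paper have the form
\begin{equation}\label{dgd}
\textstyle \theta_i^{k+1}=\sum_j (A_k)_{ij}\theta_j^k-\gamma_i^k\nabla f_i(\theta_i^k),\qquad A_k\in\mathcal{A}_{\mathcal G},\quad \theta_i^0=0 .
\end{equation}

\begin{assumption}\label{as:graph}
The base matrix $A\in\mathcal{A}_{\mathcal G}$ is irreducible and has a positive diagonal.
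\end{assumption}
\noindent Let $\pi$ be its left Perron vector, and put $\Pi=\one\pi^\top$, $c_i=1/(n\pi_i)$ and $\kappa=\max_ic_i$. Fix an integer $\tau\ge1$ with $\|A^\tau-\Pi\|_\infty\le\frac12$, where $\|\cdot\|_\infty$ is the largest absolute row sum. Di-DGD takes $A_k=A$ and $\gamma_i^k=\gamma c_i$. In \cite{MA,DW}, $c_i$ is learned by an auxiliary recursion. It depends only on $A$, and we take it as known.

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $F(0)-F^\star\le\Delta$, where $F^\star=\inf F$.
\end{assumption}
\begin{assumption}\label{as:het}
For all $i$ and $\theta$, $\|\nabla f_i(\theta)-\nabla F(\theta)\|\le\varsigma$.
\end{assumption}
\begin{assumption}\label{as:span}
For a given $r\in[0,\varsigma]$, every $\theta$ with $\|\nabla F(\theta)\|\le r$ and every unit vector $e$ satisfy
\[
\textstyle\frac1n\sum_{i=1}^n|\ip{\nabla f_i(\theta)-\nabla F(\theta)}{e}|\ge r .
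\]
\end{assumption}
\noindent Assumptions~\ref{as:smooth} and~\ref{as:het} are standard, and we do not need bounded gradients. Assumption~\ref{as:span} bounds the heterogeneity from \emph{below}, and is vacuous for $r=0$. It holds if the covariance matrix of the local gradients is at least $r\varsigma I$ at the points in question. A positive $r$ requires $n>d$.

We measure progress by
\[
\textstyle S_k=\max_i\|\nabla F(\theta_i^k)\|,\qquad \overline S_T=\frac1T\sum_{k<T}S_k .
\]
The criterion of \cite{DW} satisfies
\begin{equation}\label{crit}
\textstyle\min_{k<T}\frac1n\sum_i\|\nabla F(\theta_i^k)\|^2\le\overline S_T^{\,2}.
\end{equation}
Di-DGD achieves $\overline S_T=\mathcal{O}((\kappa^2\tau^2L\Delta\varsigma/T)^{1/3})$ (see Appendix~\ref{ap:up}). This is the $T^{-2/3}$ rate of \cite[Theorem 2.5]{DW}.

\section{Ratchet Di-DGD Algorithm}
\subsection{Centralized Refinement}
Split time into periods of $M$ rounds. Period $t$ starts at round $tM$ and uses the steps $\gamma_i^k=\gamma_tc_i$. We set $A_k=A$ except in the first round $k=tM$ of each period $t\ge1$. In that round, agent $i$ picks $s_i\in[0,1]$ and uses
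\begin{equation}\label{row}
(A_k)_{ij}=(1-s_i/2)A_{ij}+(s_i/2)\,\mathbb{I}\{j=i\}.
\end{equation}
Thus $A_k\ge A/2$ entrywise, which is the safeguard of D$^3$GD with $\delta=\frac12$.

Let $u_i=\theta_i^k-\sum_jA_{ij}\theta_j^k$ be the lead of agent $i$ over its neighborhood. Compared with a Di-DGD round, \eqref{row} displaces the mean $\sum_i\pi_i\theta_i$ by
\begin{equation}\label{kick}
\textstyle b=\frac12\sum_i\pi_is_iu_i .
\end{equation}
This displacement is absent from the design function of \cite{DW}, which freezes the Perron vector and targets the consensus error. In \cite{DW2} its effect is kept small by changing the weights slowly. It is the source of our speedup. Once the agents have settled, $u_i\approx\gamma_t(\nabla F-c_i\nabla f_i)$. So $b$ can have length of order $\gamma_tr$ in any direction, whereas a Di-DGD round moves the mean by only about $\gamma_t\|\nabla F\|$.

The \emph{centralized rule} takes a unit vector $e$ in the direction of $\frac1n\sum_i\nabla f_i(\theta_i^k)$, arbitrary if this sum vanishes. It then solves the linear program
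\begin{equation}\label{lp}
\max\ \lambda\quad\text{s.t.}\quad b=-\lambda e,\quad s\in[0,1]^n,\quad 0\le\lambda\le\gamma_tr/8 .
\end{equation}

\subsection{Decentralized Refinement}
An agent can read the direction of $\nabla F$ from its own trajectory, because between refinements every increment $\theta_i^{k+1}-\theta_i^k$ approaches $-\gamma_t\nabla F$. Fix a polynomial $p(z)=\sum_{j=0}^{M-2}p_jz^j$ with $p(1)=1$. At round $k=tM$, agent $i$ forms its velocity
\begin{equation}\label{vel}
\textstyle v_i=\sum_{j=0}^{M-2}p_j\,(\theta_i^{k-M+2+j}-\theta_i^{k-M+1+j}).
\end{equation}
We use two filters.
\begin{itemize}
\item The \emph{plain filter} $p(z)=z^{M-2}$ gives $v_i=\theta_i^k-\theta_i^{k-1}$.
\item The \emph{exact filter}, available for $M>n$, is the normalized polynomial $\det(zI-A)/(z-1)$. It satisfies $(A-I)p(A)=0$ and $\pi^\top p(A)=\pi^\top$, so $p(A)=\Pi$.
\end{itemize}
The \emph{ratchet} sets $s_i=1$ if $\ip{u_i}{v_i}>0$, and $s_i=0$ otherwise. Algorithm~\ref{alg} summarizes the method.

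\begin{algorithm}[t]
\caption{Ratchet Di-DGD, at agent $i$}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
\State Receive $\theta_j^k$ from the in-neighbors and set $m_i=\sum_jA_{ij}\theta_j^k$.
\If{$k\in\{M,2M,\ldots\}$ and $\ip{\theta_i^k-m_i}{v_i}>0$, with $v_i$ from \eqref{vel},}
\State $m_i\gets(m_i+\theta_i^k)/2$ \Comment{halve the in-neighbor weights}
\EndIf
\State $\theta_i^{k+1}=m_i-\gamma_{\lfloor k/M\rfloor}\,c_i\nabla f_i(\theta_i^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantees}
Let $r>0$, $Q=\kappa^2\tau M\sum_j|p_j|$ and $\eta_t=QL\gamma_t$. With a small absolute constant $c_0$, we require
\begin{gather}
M\ge\tau\log_2\frac{\kappa\tau\varsigma}{c_0r},\label{c1}\\
M\eta_t\le c_0,\qquad \gamma_t/2\le\gamma_{t+1}\le\gamma_t,\qquad \kappa\tau\|p(A)-\Pi\|_\infty\le\eta_t.\label{c2}
\end{gather}
For the centralized rule, put $Q=\kappa^2\tau M$ and omit the last condition.

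\begin{theorem}\label{th:lin}
Let Assumptions \ref{as:graph}--\ref{as:span} hold with $r>0$, and let $\|\nabla F\|^2\ge2\mu(F-F^\star)$ for some $\mu\in(0,L]$. Run Algorithm~\ref{alg} with the exact filter, a period $M>n$ satisfying \eqref{c1}, and $\gamma_t=\gamma_0(1-\omega)^t$, where
\[
\gamma_0=\frac{c_0}{QL}\min\Big\{\frac1M,\frac{r\sqrt{\mu\Delta}}{\varsigma^2}\Big\},\qquad \omega=\frac{\gamma_0r}{64}\sqrt{\frac{\mu}{2\Delta}} .
\]
Then $S_k\le5\sqrt{L\Delta}\,(1-\omega)^{\lfloor k/M\rfloor}$ for all $k\ge0$.
\end{theorem}

The step sizes are summable and fixed in advance. Only the weights react to the data. For strongly convex problems the assumptions reduce to a rank condition at one point.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:graph} and~\ref{as:smooth} hold, and let $F$ be strongly convex with minimizer $\theta^\star$. If $\nabla f_1(\theta^\star),\dots,\nabla f_n(\theta^\star)$ span $\R^d$, then Algorithm~\ref{alg} with suitable parameters drives every $\theta_i^k$ to $\theta^\star$ at a linear rate.
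\end{corollary}

\begin{theorem}\label{th:nc}
Let Assumptions \ref{as:graph}--\ref{as:span} hold with $r>0$. Put $\chi=\varsigma$ for Algorithm~\ref{alg} and $\chi=r$ for the centralized rule. Take $T\ge M$ and the constant step $\gamma_t=\sqrt{M\Delta/(QL\varsigma\chi T)}$. If \eqref{c1}, \eqref{c2} and $M\eta_0\varsigma\le\chi$ hold, then for an absolute constant $C$,
\[
\overline S_T\le C\sqrt{MQ\cdot\frac{\varsigma\chi}{r^2}\cdot\frac{L\Delta}{T}} .
\]
\end{theorem}

With the exact filter or the centralized rule, $M$ and $Q$ need not depend on $T$, and the conditions hold for all large $T$. The criterion \eqref{crit} is then $\mathcal{O}(1/T)$. The exact filter needs the spectrum of $A$, and its coefficients can be large. The plain filter avoids both drawbacks: with $M=\lceil\tau\log_2T\rceil$ it gives $\mathcal{O}(\log^2T/T)$, with a constant polynomial in $\kappa$ and $\tau$.

\section{Limits of Edge Weight Design}
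This section considers the general recursion \eqref{dgd} with steps $\gamma_i^k\in[0,1/L]$. The results hold on every graph, including the complete one. A schedule of weights and steps is \emph{data-independent} if it is chosen before the losses. It may depend on the graph, the horizon and the problem constants. This covers any Perron correction computed from the weights.

\begin{theorem}\label{th:lbsc}
Let $0<\mu<L$, and fix nonzero reals $h_1,\dots,h_n$ with sum zero. Consider the scalar problems
\[
f_i(\theta)=\tfrac\lambda2(\theta-a)^2+h_i\theta,\qquad\lambda\in[\mu,L],\quad a\in\{-1,1\}.
\]
For every deterministic data-independent schedule, one of them has $\sum_kS_k=\infty$. The same holds for every data-dependent rule with doubly stochastic weights and steps $\gamma_i^k$ that do not depend on $i$.
\end{theorem}

In particular, these methods cannot guarantee $S_k=\mathcal{O}(k^{-1-\epsilon})$ for any $\epsilon>0$. By Theorem~\ref{th:lin}, the ratchet converges linearly on the whole family with a single step size sequence.

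\begin{theorem}\label{th:lbnc}
Let $n\ge3$, $0\le r\le\varsigma/5$ and $T\ge\varsigma/\sqrt{L\Delta}$, and put $\beta=L\Delta\varsigma/T$. Each bound below holds on some problem in $\R^2$ satisfying Assumptions \ref{as:smooth}--\ref{as:span}.
\begin{enumerate}
\item[(a)] For arbitrary weights and steps, $\overline S_T\ge\frac1{10}\min\{\beta^{1/3},(\beta/r)^{1/2}\}$.
\item[(b)] For a data-independent, possibly random, schedule, $\mathbb{E}\,\overline S_T\ge\frac18\beta^{1/3}$.
\item[(c)] For arbitrary weights sharing a left Perron vector $\nu>0$, with steps of the form $\gamma_i^k=\alpha_k/(n\nu_i)$, $\overline S_T\ge\frac14\beta^{1/3}$.
\end{enumerate}
\end{theorem}

By (a), for large $T$ the centralized rule is optimal up to the factor $\mathcal{O}(\kappa\tau^{3/2}\log(2\kappa\tau\varsigma/r))$, and the ratchet has the optimal order in $T$. The theorem also identifies three requirements for improving on Di-DGD. One needs $r>0$ by (a), data dependence by (b), and a moving Perron vector by (c).

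A bound on $\overline S_T$ does not exclude a few lucky rounds. The last theorem therefore treats the best-iterate criterion \eqref{crit} itself, under the safeguard of \cite{DW}.

\begin{theorem}\label{th:best}
Let Assumption~\ref{as:graph} hold, $n\ge4$ and $\delta\in(0,1)$. Fix $T$, deterministic data-independent weights $A_k\ge\delta A$, and constant steps $\gamma_i^k=\gamma c_i\le\delta A_{ii}$. Some problem with $L=\Delta=\varsigma=1$ and $r=1/(n-1)$ satisfies
\[
\textstyle\min_{k<T}\frac1n\sum_i\|\nabla F(\theta_i^k)\|^2\ge c\,T^{-\frac23-\frac2{n-3}},
\]
where $c>0$ depends only on $A$ and $\delta$.
\end{theorem}
\noindent For $n\ge10$ this is polynomially slower than the ratchet, which obeys the same constraints with $\delta=\frac12$ once $T$ is large.

\section{Conclusion}
When the local gradients span the parameter space, a one-bit local decision about the edge weights gives Di-DGD the orders of convergence of centralized gradient descent. Data-independent weights provably do not. The gain comes from deliberately moving the network mean, which row-stochastic weights allow and doubly stochastic weights forbid. We have not treated noisy gradients or optimized the dependence on the network.

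\appendix
\section{Preliminary Lemmas}
In this appendix, Assumptions \ref{as:graph}--\ref{as:span} and conditions \eqref{c1}, \eqref{c2} hold. The letter $C$ denotes absolute constants that do not depend on $c_0$, and $c_0\le2^{-8}$ is taken small relative to them. In particular $M\ge8\tau$.

Let $\Theta^k$ and $H^k$ have rows $\theta_i^k$ and $c_i\nabla f_i(\theta_i^k)$, and let $\mx{\cdot}$ be the largest Euclidean norm of a row. Write
\[
\textstyle K=\kappa\tau,\quad\hth_t=\sum_i\pi_i\theta_i^{tM},\quad g_t=\nabla F(\hth_t),\quad B_t=\varsigma+\|g_t\|,\quad \bar g^k=\frac1n\sum_i\nabla f_i(\theta_i^k).
\]
Note that $\pi^\top H^k=(\bar g^k)^\top$. The identity $A^{q\tau+l}-\Pi=A^l(A^\tau-\Pi)^q$ for $q\ge1$ gives
\begin{equation}\label{mix}
\textstyle\|A^j-\Pi\|_\infty\le2\ \ (j\ge0),\qquad\|A^j-\Pi\|_\infty\le2^{-\lfloor j/\tau\rfloor}\ \ (j\ge\tau),\qquad\sum_{j\ge0}\|A^j-\Pi\|_\infty\le3\tau .
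\end{equation}

\begin{lemma}\label{l1}
For any choice of the $s_i$, any $t\ge0$ and $tM\le k\le(t+1)M$,
\[
\mx{\Theta^k-\one\hth_t^\top}\le5\kappa M\gamma_tB_t,\qquad\mx{H^k}\le2\kappa B_t,\qquad\mx{(I-\Pi)\Theta^k}\le46K\gamma_tB_t .
\]
Moreover $B_{t+1}\ge\frac34B_t$, $\|\bar g^k-g_t\|\le5\eta_tB_t$, and $S_k\le2\|g_t\|+5\eta_t\varsigma$.
\end{lemma}
\begin{proof}
Put $E^k=(I-\Pi)\Theta^k$. We use induction on $t$ with the hypothesis $\mx{E^{tM}}\le20K\gamma_tB_t$, which holds for $t=0$. Drop the index $t$ from $\gamma_t,\eta_t,B_t$.

Since $A_k$ is row-stochastic, one round increases $\mx{\Theta^k-\one\hth_t^\top}$ by at most $\gamma\mx{H^k}$. As long as $\mx{H^k}\le2\kappa B$, this distance is at most $(20K+2\kappa M)\gamma B\le5\kappa M\gamma B$. At that distance,
\[
\|\nabla f_i(\theta_i^k)\|\le B+5\kappa ML\gamma B\le(1+5\eta)B\le2B .
\]
So the first two bounds hold throughout the period. The three claims in the last sentence of the lemma follow from smoothness, $\kappa ML\gamma\le\eta$ and $5\eta\le\frac14$.

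For $1\le j\le M$,
\[
\textstyle E^{tM+j}=(A^{j-1}-\Pi)A_{tM}E^{tM}-\gamma\sum_{l<j}(A^{j-1-l}-\Pi)H^{tM+l}.
\]
By \eqref{mix}, its norm is at most $(40+6)K\gamma B$. For $j=M$ it is at most $(20\cdot2^{-7}+6)K\gamma B\le20K\gamma_{t+1}B_{t+1}$, which closes the induction.
\end{proof}

\begin{lemma}\label{l2}
At round $tM$ with $t\ge1$, for every agent $i$ and unit vector $e$,
\begin{gather}
\|v_i/\gamma_{t-1}+g_t\|\le C\eta_tB_t,\label{v}\\
\textstyle\sum_j\pi_j\|u_j\|\le C\gamma_tB_t,\qquad\sum_j\pi_j|\ip{u_j}{e}|\ge\gamma_t\big(r/2-3\|g_t\|-C\eta_t\varsigma\big).\label{u}
\end{gather}
The bounds \eqref{u} do not involve the filter.
\end{lemma}
\begin{proof}
Let $\gamma=\gamma_{t-1}\in[\gamma_t,2\gamma_t]$, $B=B_{t-1}\le\frac43B_t$ and $k_1=(t-1)M+1$. For $k_1\le k\le tM$ define
\[
W^k=(A-I)\Theta^k-\gamma H^k .
\]
Lemma~\ref{l1} gives $\mx{W^k}\le94K\gamma B$. For $k<tM$ we have $W^k=\Theta^{k+1}-\Theta^k$, and hence
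\[
W^{k+1}=AW^k-\gamma(H^{k+1}-H^k),\qquad\mx{H^{k+1}-H^k}\le\kappa L\mx{W^k}.
\]
Unroll this recursion and apply $I-\Pi$. By \eqref{mix}, $(I-\Pi)W^{k_1+j}$ is within $282K^2L\gamma^2B$ of $(A^j-\Pi)W^{k_1}$. Also $\Pi W^k=-\gamma\one(\bar g^k)^\top$, and Lemma~\ref{l1} gives $\|\bar g^k-g_t\|\le10\kappa ML\gamma B$. Therefore, for $0\le j\le M-1$,
\begin{equation}\label{W}
\mx{W^{k_1+j}+\gamma\one g_t^\top-(A^j-\Pi)W^{k_1}}\le C\kappa^2\tau ML\gamma^2B .
\end{equation}
Multiply the matrix in \eqref{W} by $p_j$ and sum over $j$. This yields
\[
\|v_i+\gamma g_t\|\le94K\|p(A)-\Pi\|_\infty\gamma B+C\eta_{t-1}\gamma B,
\]
and \eqref{v} follows from \eqref{c2}.

Next, $u_i=-W_i^{tM}-\gamma c_i\nabla f_i(\theta_i^{tM})$, and \eqref{c1} gives $K\|A^{M-1}-\Pi\|_\infty\le2c_0r/\varsigma$. Using \eqref{W} with $j=M-1$, Lemma~\ref{l1} and $\pi_ic_i=1/n$, we obtain
\begin{equation}\label{uu}
\textstyle\sum_i\pi_i\big\|u_i-\gamma\big(g_t-c_i\nabla f_i(\hth_t)\big)\big\|\le C\gamma(c_0r/\varsigma+\eta_t)B_t\le\gamma\big(r/2+\|g_t\|+C\eta_t\varsigma\big).
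\end{equation}
This gives the first bound in \eqref{u}. For the second, note that
\[
\textstyle\frac1n\sum_i|\ip{\nabla f_i(\hth_t)}{e}|\ge r-\|g_t\|.
\]
This follows from Assumption~\ref{as:span} if $\|g_t\|\le r$, and is trivial otherwise. With \eqref{uu}, it gives the second bound with $\gamma$ in place of $\gamma_t$. The left side is nonnegative and $\gamma\ge\gamma_t$, so the stated bound follows.
\end{proof}

\begin{lemma}\label{l3}
For both rules, with $\chi$ as in Theorem~\ref{th:nc} and an absolute constant $C_1$,
\begin{equation}\label{desc}
F(\hth_{t+1})\le F(\hth_t)-\frac{\gamma_tr}{16}\|g_t\|\,\mathbb{I}\{t\ge1\}+C_1\gamma_t\eta_t\varsigma\,(\chi+M\eta_t\varsigma).
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $t$. By Lemma~\ref{l1}, $\hth_{t+1}=\hth_t+b-\gamma M(g+\xi)$ with $\|\xi\|\le5\eta B$, where $b=0$ if $t=0$. Smoothness gives
\[
F(\hth_{t+1})-F(\hth_t)\le\ip gb+L\|b\|^2-\gamma M\ip{g}{g+\xi}+L\gamma^2M^2\|g+\xi\|^2 .
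\]
Use $\|g\|\|\xi\|\le\frac14\|g\|^2+\|\xi\|^2$, $\|\xi\|^2\le50\eta^2(\varsigma^2+\|g\|^2)$ and $L\gamma M\le\eta\le c_0$. Then
\begin{equation}\label{base}
F(\hth_{t+1})-F(\hth_t)\le\ip gb+L\|b\|^2-\tfrac23\gamma M\|g\|^2+C\gamma M\eta^2\varsigma^2 .
\end{equation}
This settles $t=0$. Since $M\ge8$, for $t\ge1$ it suffices to prove
\begin{equation}\label{goal}
\ip gb+L\|b\|^2\le-\tfrac1{16}\gamma r\|g\|+\gamma\|g\|^2+C\gamma\eta\varsigma(\chi+\eta\varsigma).
\end{equation}
Both cases use $\sum_i\pi_iu_i=0$, which follows from $\pi^\top A=\pi^\top$.

\emph{Ratchet.} Let $q_i=-v_i/\gamma_{t-1}$, so that $s_i=\mathbb{I}\{\ip{u_i}{q_i}<0\}$. Checking both values of $s_i$ gives
\[
s_i\ip{u_i}{g}\le\min\{\ip{u_i}{g},0\}+\|u_i\|\|g-q_i\| .
\]
Also $\sum_i\pi_i\min\{\ip{u_i}{g},0\}=-\frac12\sum_i\pi_i|\ip{u_i}{g}|$. By \eqref{kick} and Lemma~\ref{l2},
\[
\ip gb\le-\tfrac\gamma4\|g\|\big(r/2-3\|g\|-C\eta\varsigma\big)+C\gamma\eta B^2,\qquad L\|b\|^2\le CL\gamma^2B^2\le C\gamma\eta B^2 .
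\]
Since $\varsigma\|g\|\le B^2\le2\varsigma^2+2\|g\|^2$ and $\eta\le c_0$, this gives \eqref{goal} with $\chi=\varsigma$.

\emph{Centralized rule.} As $s$ ranges over $[0,1]^n$, the vectors \eqref{kick} form a compact convex set containing $0$. Its support function is $e\mapsto\frac14\sum_i\pi_i|\ip{u_i}{e}|$. The set contains the centered ball whose radius is the minimum of this function over unit vectors. By \eqref{u}, the solution of \eqref{lp} therefore satisfies
\[
\tfrac18\gamma r-\tfrac34\gamma\|g\|-C\gamma\eta\varsigma\le\lambda\le\tfrac18\gamma r .
\]
The direction $e$ in \eqref{lp} has $\ip ge\ge\|g\|-2\|\bar g^{tM}-g\|\ge\|g\|-10\eta B$. Hence
\[
\ip gb+L\|b\|^2\le-\tfrac18\gamma r\|g\|+\tfrac34\gamma\|g\|^2+C\gamma\eta\varsigma\|g\|+C\gamma r\eta(\varsigma+\|g\|)+\gamma\eta r^2 .
\]
Now use $C\eta\varsigma\|g\|\le\frac14\|g\|^2+C^2\eta^2\varsigma^2$, $r\le\varsigma$ and $\eta\le c_0$. This gives \eqref{goal} with $\chi=r$.
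\end{proof}

\section{Proofs of Theorem~\ref{th:lin}, Corollary~\ref{cor} and Theorem~\ref{th:nc}}\label{ap:up}
\begin{proof}[Proof of Theorem~\ref{th:lin}]
We have $\omega\le c_0r^2\mu/(QL\varsigma^2)\le\frac18$ and $p(A)=\Pi$, so \eqref{c2} holds. Let $D_t=F(\hth_t)-F^\star$ and $a_t=\sqrt{2\Delta}(1-\omega)^t$. For $c_0\le1/(64C_1)$, the choice of $\gamma_0$ and $\omega$ gives
\[
\tfrac1{16}\gamma_tr\sqrt\mu=4\omega a_t,\qquad 2C_1QL\varsigma^2\gamma_t^2\le2\omega a_t^2 .
\]
Since $\|g_t\|\ge\sqrt{\mu D_t}$ and $M\eta_t\le1$, \eqref{desc} yields
\[
D_{t+1}\le D_t-4\omega a_t\sqrt{D_t}\,\mathbb{I}\{t\ge1\}+2\omega a_t^2 .
\]
We claim that $D_t\le a_t^2$. First, $D_0\le\frac12a_0^2$, so $D_1\le(\frac12+2\omega)a_0^2\le a_1^2$. For $t\ge1$, the convex function $x\mapsto x^2-4\omega a_tx$ is at most $(1-4\omega)a_t^2$ on $[0,a_t]$. Hence $D_{t+1}\le(1-2\omega)a_t^2\le a_{t+1}^2$.

Finally, $\|g_t\|\le\sqrt{2LD_t}\le2\sqrt{L\Delta}(1-\omega)^t$ and $\eta_t\varsigma\le c_0\sqrt{L\Delta}(1-\omega)^t$. The bound on $S_k$ in Lemma~\ref{l1} completes the proof.
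\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\mu$ be the modulus of strong convexity. The function
\[
\textstyle\theta\mapsto\min_{\|e\|=1}\frac1n\sum_i|\ip{\nabla f_i(\theta)-\nabla F(\theta)}{e}|
\]
is continuous, and it is positive at $\theta^\star$. Since $\|\nabla F(\theta)\|\le r$ implies $\|\theta-\theta^\star\|\le r/\mu$, Assumption~\ref{as:span} holds for small $r>0$.

Inequality \eqref{desc} for period $t$ uses Assumption~\ref{as:het} only at $\hth_0,\dots,\hth_t$. The induction above keeps these points in the compact set $\{F\le F^\star+2\Delta\}$, on which a finite $\varsigma\ge r$ exists. So the conclusion of Theorem~\ref{th:lin} holds, and $\|\theta_i^k-\theta^\star\|\le S_k/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nc}]
Let $N=\lceil T/M\rceil\le2T/M$. Summing \eqref{desc} over $t<N$ gives
\[
\textstyle\frac1{16}\gamma r\sum_{t=1}^{N-1}\|g_t\|\le\Delta+2C_1N\gamma\eta\varsigma\chi .
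\]
Also $\|g_0\|\le\sqrt{2L\Delta}$. By Lemma~\ref{l1},
\[
\overline S_T\le\frac{2M}T\sum_{t<N}\|g_t\|+5\eta\varsigma\le C\Big(\frac{M\Delta}{\gamma rT}+\frac{QL\gamma\varsigma\chi}{r}+\frac{M\sqrt{L\Delta}}T\Big).
\]
The first two terms both equal $\sqrt{MQL\Delta\varsigma\chi/(r^2T)}$, and the third is no larger.
\end{proof}

For Di-DGD itself, take $b=0$, $M=8\tau$ and $Q=8K^2$. Lemma~\ref{l1} and \eqref{base} do not use $r$. Summing \eqref{base} gives $\overline S_T\le C(\sqrt{\Delta/(\gamma T)}+K^2L\gamma\varsigma)$. Optimizing $\gamma$ gives the rate quoted after \eqref{crit}, for large $T$.

\section{Proofs of Theorems~\ref{th:lbsc} and~\ref{th:lbnc}}
Put $\Gamma_k=\max_i\gamma_i^k$. Suppose that, in some coordinate $x$, the partial derivative of $f_i$ is a constant $h_i^x$ plus a term of modulus at most $L|x|$. Let $X_k=\max_i|x_i^k|$. Since $\gamma_i^kL\le1$, \eqref{dgd} implies, for any weights,
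\begin{equation}\label{floor}
\gamma_i^k|h_i^x|\le X_{k+1}+2X_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lbsc}]
Suppose that $\sum_kS_k<\infty$ on all the problems. Apply \eqref{floor} to $x=\theta-a$, for which $X_k=S_k/\lambda$. It follows that $\sum_k\Gamma_k<\infty$.

For a data-independent schedule, let $w^k(\lambda)\in\R^n$ be half the difference between the error vectors $(\theta_i^k-a)_i$ of the runs with $a=-1$ and $a=1$. Then
\[
w^0=\one,\qquad w^{k+1}=\big(A_k-\lambda\,\mathrm{Diag}(\gamma_i^k)\big)w^k .
\]
The entries of $w^k$ are polynomials in $\lambda$, bounded on $\mathbb{C}$ by $\exp(|\lambda|\sum_k\Gamma_k)$. They tend to zero on $[\mu,L]$. By Vitali's convergence theorem they tend to zero on all of $\mathbb{C}$. This contradicts $w^k(0)=\one$.

For doubly stochastic weights and common steps, take $\lambda=\mu$. The mean error has modulus $\prod_{l<k}(1-\mu\Gamma_l)$. This has a positive limit, because $\mu\Gamma_l\le\mu/L<1$ and $\sum_l\Gamma_l<\infty$. Again we have a contradiction.
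\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lbnc}]
Split the agents into three groups of sizes $n_j\in[n/5,n/2]$. For $i$ in group $j$, put $h_i=(n/n_j)z_j$, where
\[
z_1=(\varsigma/10,\,r/2),\qquad z_2=(\varsigma/10,\,-r/2),\qquad z_3=(-\varsigma/5,\,0).
\]
Then $\sum_ih_i=0$, $\|h_i\|\le\varsigma$, $|h_i^x|\ge\varsigma/5$ and $|h_i^y|\le5r/2$. For a unit vector $e$,
\[
\textstyle\frac1n\sum_i|\ip{h_i}{e}|=\sum_j|\ip{z_j}{e}|\ge\frac\varsigma5|e_x|+r|e_y|\ge r .
\]
Let $0<\epsilon\le\beta^{1/3}/4$ and $R=\Delta/\epsilon$. The bound on $T$ gives $\epsilon/L\le R/2$. Let $\phi(0)=0$, and let $\phi'(y)$ be $Ly$ clipped to $[-\epsilon,\epsilon]$. Define two problems by
\[
F_\pm(x,y)=\tfrac L2x^2+\phi(y\mp R),\qquad f_i(\theta)=F_\pm(\theta)+\ip{h_i}{\theta}.
\]
Both satisfy Assumptions \ref{as:smooth}--\ref{as:span}, and $\|\nabla F_\pm\|\ge\epsilon$ wherever $\pm y\le R/2$. Let $\Lambda=\sum_{k\le T-2}\Gamma_k$. Summing \eqref{floor} and using $S_k\ge LX_k$ gives
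\begin{equation}\label{cost}
\overline S_T\ge L\varsigma\Lambda/(15T).
\end{equation}

(a) Use $F_+$. For $k<T$ we have $y_i^k\le(\epsilon+5r/2)\Lambda$. If this bound is at most $R/2$, then $\overline S_T\ge\epsilon$. Otherwise \eqref{cost} gives $\overline S_T\ge\beta/(30\epsilon(\epsilon+5r/2))$. For $\epsilon=\frac1{10}\min\{\beta^{1/3},(\beta/r)^{1/2}\}$, this is also at least $\epsilon$.

In (b) and (c), take $\epsilon=\beta^{1/3}/4$. If $\epsilon\Lambda>R/2$, then \eqref{cost} gives $\overline S_T\ge\beta/(30\epsilon^2)\ge\epsilon$. So assume $\epsilon\Lambda\le R/2$.

(b) Run both problems with the same realization of the schedule. Their $y$-coordinates differ by at most $2\epsilon\Lambda\le R$. In each round, agent 1 therefore has $y\le R/2$ in the run on $F_+$, or $y\ge-R/2$ in the run on $F_-$. Hence the two values of $\overline S_T$ sum to at least $\epsilon$, for every realization. Take expectations.

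(c) Use $F_+$. Since $\sum_ih_i=0$, the mean $\sum_i\nu_iy_i^k$ changes by at most $\alpha_k\epsilon\le\Gamma_k\epsilon$ in round $k$. So in each round $k<T$ some agent has $y\le R/2$, and $S_k\ge\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{th:best}}
Here $c,c',c''$ denote positive constants depending only on $A$ and $\delta$, and $\gamma_i=\gamma c_i\le1$. Let $h_1,\dots,h_n$ be the unit vertices of a centered regular simplex in $\R^{n-1}$, and take $f_i=F+\ip{h_i}{\cdot}$. For a unit vector $e$,
\[
\textstyle\frac1n\sum_i|\ip{h_i}{e}|\ge\frac1n\sum_i\ip{h_i}{e}^2=\frac1{n-1},
\]
so Assumptions \ref{as:het} and~\ref{as:span} hold. Write $\theta=(x,\theta')\in\R\times\R^{n-2}$, and likewise $h_i=(h_i^x,h_i')$.

\emph{A direction that the schedule misses.} Set $\mu=1/(2\kappa T^{2/3})$ if $\gamma\le T^{-1/3}$, and $\mu=\frac12$ otherwise. The matrices $P_k=A_k-\mu\,\mathrm{Diag}(\gamma_i)$ satisfy $P_k\ge\delta A/2$, and their row sums are at least $1-\mu\kappa\gamma\ge\frac12$. Define
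\[
\textstyle\zeta_i^0=0,\qquad\zeta_i^{k+1}=\sum_j(P_k)_{ij}\zeta_j^k-\gamma_ih_i' .
\]
The unit vectors of $\R^{n-2}$ within distance $\alpha$ of a given line through $0$ have normalized measure $\mathcal{O}(\alpha^{n-3})$. By a union bound, some unit vector $z$ is at distance at least $\alpha=cT^{-1/(n-3)}$ from $\R\zeta_1^k$ for all $k<T$.

For $R>0$ and $\sigma\in\{0,\frac1{10}\}$ chosen below, let $w=\ip{z}{\theta'}+R$ and
\[
F(\theta)=\tfrac\mu2\big(x^2+\|\theta'+Rz\|^2\big)-\sigma w\sqrt{x^2+w^2}.
\]
The function $w\sqrt{x^2+w^2}$ is continuously differentiable. In polar coordinates it is $\rho^2\sin\varphi$, whose Hessian has Frobenius norm $(5\sin^2\varphi+2\cos^2\varphi)^{1/2}<\frac52$. Its $w$-derivative is at least $|x|$, and its $x$-derivative has modulus at most $|x|$.

We use $\sigma=\frac1{10}$ only with $\mu=\frac12$. So $F$ is $1$-smooth and $\frac\mu2$-strongly convex, with minimum $0$ at $(0,-Rz)$. The $\theta'$-gradient of its last term is parallel to $z$. Hence $(\theta_i^k)'+Rz=\zeta_i^k+y_i^kz$, where the scalars $y_i^k$ satisfy
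\begin{equation}\label{y}
\textstyle y_i^0=R,\qquad y_i^{k+1}\ge\sum_j(P_k)_{ij}y_j^k+\sigma\gamma_i|x_i^k| .
\end{equation}
Let $Y_k=\min_iy_i^k>0$. Strong convexity and the choice of $z$ give $\|\nabla F(\theta_1^k)\|\ge\frac12\mu\alpha Y_k$ for $k<T$. It remains to arrange $\mu Y_k\ge cT^{-1/3}$ and $F(0)\le1$.

\emph{Small steps, $\gamma\le T^{-1/3}$.} Take $\sigma=0$ and $R=\sqrt{2/\mu}$, so that $F(0)=1$. By \eqref{y}, $Y_k\ge R(1-\mu\kappa\gamma T)\ge R/2$. Hence $\mu Y_k\ge\sqrt{\mu/2}=T^{-1/3}/(2\sqrt\kappa)$.

\emph{Large steps, $\gamma>T^{-1/3}$.} Take $\sigma=\frac1{10}$. Some agent has $|h_i^x|\ge1/(n-1)$, and $\gamma_i\ge\gamma/n$ for all $i$. So \eqref{floor} gives $X_k+X_{k+1}\ge c\gamma$ for every $k$. By Assumption~\ref{as:graph}, every product of $n-1$ or $n$ of the matrices $P_k$ has all entries at least $c$. Iterating \eqref{y} therefore gives
\[
Y_{k+n+1}\ge(1-\kappa\gamma/2)^{n+1}Y_k+c'\gamma^2 .
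\]
Choose $R=c''\gamma$ with $c''=\min\{1,2c'/((n+1)\kappa)\}$. Then $F(0)\le1$, and $Y_k\ge R$ whenever $n+1$ divides $k$. Since $Y_{k+1}\ge Y_k/2$, we get $Y_k\ge2^{-n}R\ge cT^{-1/3}$ for all $k$.

In both cases $\|\nabla F(\theta_1^k)\|\ge cT^{-1/3-1/(n-3)}$ for all $k<T$, which proves the theorem. \qed

\end{document}
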